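# THE COERCIVITY CONDITION FOR SYSTEMS OF GENERALIZED SET-VALUED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

Peng's existence theorem for countable systems of generalized set-valued equilibrium problems, like Fan's noncompact KKM theorem, uses a coercivity condition in which deviations are taken from compact convex sets $B_i$. We show that it is enough for $B_i$ to be $\sigma$-compact and for each *countable* subset of $B_i$ to lie in a compact convex subset of the feasible set $X_i$. For $\sigma$-compact $B_i$, this condition is also necessary whenever the closed separable subsets of $X_i$ are Lindelöf. For metrizable $X_i$, only subsets of compact convex sets can be used. For nonmetrizable sets the gain is real. In the set of singular probability measures on the torus $\mathbb T^\kappa$, the Dirac measures lie in no compact convex subset, yet they can serve in the coercivity condition exactly when $\kappa$ exceeds the continuum.

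## 1. Introduction

Let $I$ be a nonempty index set. For $i\in I$, let $E_i$ and $F_i$ be real locally convex Hausdorff spaces, $X_i\subset E_i$ a nonempty convex set, $Y_i\subset F_i$ a nonempty compact convex set, and $Z_i$ a real topological vector space. Put $X=\prod_i X_i$ and $Y=\prod_i Y_i$. For $x\in X$, let $C_i(x)\subset Z_i$ be a closed pointed convex cone with nonempty interior. Let $T_i:X\to 2^{Y_i}$ and $\Psi_i:X\times Y_i\times X_i\to 2^{Z_i}$ be set-valued mappings, and write

$$P_i(x,y_i)=\{z\in X_i:\Psi_i(x,y_i,z)\subset-\operatorname{int}C_i(x)\}. \tag{1.1}$$

The system of generalized set-valued equilibrium problems (SGSEP) of Peng [12] asks for $(x,y)\in X\times Y$ such that

$$y_i\in T_i(x),\qquad P_i(x,y_i)=\emptyset\qquad\text{for all } i\in I. \tag{1.2}$$

The model includes the following problems.

(i) If every $Y_i$ is a point, it is the system of Ansari, Schaible and Yao [1], which covers Nash equilibrium problems and systems of variational inequalities.

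(ii) If $I$ has one element, it is the problem of Fu and Wan [6].

(iii) If both restrictions are made, it still contains the problem of finding a common point of a closed-valued KKM mapping (see Corollary 3.3).

On noncompact sets, solutions are obtained from a coercivity condition: outside a compact set, some index $i$ has an improving deviation in a fixed *compact convex* set $B_i\subset X_i$. This is condition (v) of [12, Theorem 3.1], and it goes back to Fan [5]. The theorems for arbitrary index sets in [2, 10] use a condition of the same form. Ding and Tan [3] allow deviations in $\operatorname{Co}(B\cup\{x\})$, where $B$ is again compact and convex.

Compactness of $B_i$ alone is not enough. Let $X$ be the space of finitely supported vectors in $\ell_2$, let $B=\{0\}\cup\{e_n/n:n\ge1\}$, and let $p=\sum_n2^{-n}e_n/n$. For $x\in X$, the affine function $z\mapsto\langle x-p,z-x\rangle$ is negative at $p$, and hence at some point of $B$. The corresponding variational inequality is therefore coercive with respect to $B$ and has no solution.

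We ask which sets $B_i$ can be used. Theorem 3.1 shows that for countable $I$ and $\sigma$-compact $B_i$, only the countable subsets of $B_i$ need to lie in compact convex subsets of $X_i$. The closed convex hull of $B_i$ in $X_i$ may then be neither compact nor Lindelöf, so the usual finite intersection argument does not apply. To our knowledge the result is new even for a single KKM mapping. Section 4 proves a converse under a Lindelöf assumption, which holds in the metrizable setting of [12], and finds the exact cardinal threshold for singular measures on tori.

## 2. Basic definitions

We write $\operatorname{Co}$ for the convex hull and $\mathfrak c$ for the cardinality of the continuum. For a compact Hausdorff space $\Omega$, $\operatorname{Prob}(\Omega)$ is the set of Radon probability measures with the weak* topology. It is compact, and it is the closed convex hull of the compact set of Dirac measures $\delta_t$.

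**Definition 2.1.** An (SGSEP) is *regular* if the following hold for every $i\in I$.

(i) The mapping $M_i(x)=Z_i\setminus(-\operatorname{int}C_i(x))$ is upper semicontinuous.

(ii) $x_i\notin\operatorname{Co}P_i(x,y_i)$ for all $(x,y_i)$. This is the $C_i(x)$-0-partial diagonal quasiconvexity of [12].

(iii) For each $z\in X_i$, the mapping $\Psi_i(\cdot,\cdot,z)$ is upper semicontinuous with compact values.

(iv) $T_i$ is upper semicontinuous with nonempty compact convex values.

These are conditions (i)–(iv) of [12, Theorem 3.1]. Convexity of $T_i(x)$ is not printed in that statement, but its proof uses it.

**Definition 2.2.** Let $B_i\subset X_i$ for $i\in I$. An (SGSEP) is *coercive with respect to* $(B_i)$ if there is a compact set $K\subset X$ such that

$$\forall x\in X\setminus K\ \ \exists i\in I\ \ \exists z\in B_i:\quad z\in P_i(x,y_i)\ \text{ for all }y_i\in T_i(x). \tag{2.1}$$

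The family $(B_i)$ is *sufficient* if every regular (SGSEP) on $X$ that is coercive with respect to $(B_i)$ has a solution.

We ask for a deviation for some $i$, which is the weaker reading of condition (v) in [12]. Under (2.1), every solution has $x\in K$.

**Definition 2.3.** A subset of $X_i$ is *enclosed* if it lies in a compact convex subset of $X_i$. It is *countably enclosed* if all its countable subsets are enclosed.

Both properties persist when finitely many points of $X_i$ are added. We shall use two classical theorems.

* **Fan–Glicksberg [4, 7].** A mapping with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space into itself, has a fixed point.
* **Klee [9].** A noncompact convex subset of a metrizable locally convex space has a continuous self-map without fixed points.

A *test* is a pair $(i,z)$ with $z\in X_i$. A point $(x,y)$ *passes* it if $z\notin P_i(x,y_i)$. For a set $A$ of tests, put $A_i=\{z:(i,z)\in A\}$ and

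$$G(A)=\Big\{x\in X:\ (x,y)\text{ passes all tests in }A\text{ for some }y\in\prod_iT_i(x)\Big\}. \tag{2.2}$$

The set $G(A)$ decreases as $A$ grows. The next lemma is standard.

**Lemma 2.4.** *For a regular (SGSEP), the following hold.*

(a) *$G(A)$ is closed in $X$, and it is the intersection of the sets $G(A')$ with $A'\subset A$ finite.*

(b) *If $A$ is finite and $a\in X$, then $G(A)$ meets $\prod_i\operatorname{Co}(\{a_i\}\cup A_i)$.*

*Proof.* (a) By (iv), the set $\Gamma=\{(x,y):y_i\in T_i(x)\text{ for all }i\}$ is closed in $X\times Y$. If $z\in P_i(x,y_i)$, then the compact set $\Psi_i(x,y_i,z)$ and the closed set $M_i(x)$ are disjoint, so they have disjoint open neighborhoods. By (i) and (iii), the set $U_{i,z}$ of points that fail the test $(i,z)$ is open. Both assertions now follow from the compactness of $Y$.

(b) Suppose that $G(A)$ misses the polytope $\Lambda=\prod_i\operatorname{Co}(\{a_i\}\cup A_i)$. Then $\Lambda\times Y$ is covered by the complement of $\Gamma$ and the sets $U_{i,z}$, $(i,z)\in A$. Let $\varphi_0$, $(\varphi_{i,z})$ be a corresponding partition of unity, and define $g:\Lambda\times Y\to\Lambda$ by

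$$g_i(x,y)=x_i+\sum_{z\in A_i}\varphi_{i,z}(x,y)(z-x_i).$$

The mapping $(x,y)\mapsto\{g(x,y)\}\times\prod_iT_i(x)$ has a fixed point. This point lies in $\Gamma$, so $\sum_z\varphi_{i,z}(x,y)>0$ for some $i$. Then $g_i(x,y)=x_i$ gives $x_i\in\operatorname{Co}P_i(x,y_i)$, contrary to (ii). □

**Lemma 2.5.** *Let $I$ have one element. Let $P:X\to2^X$ have open lower sections $\{x:z\in P(x)\}$ and satisfy $x\notin\operatorname{Co}P(x)$ for all $x$. Then $P$ is the mapping (1.1) of a regular (SGSEP). In particular, if every $P(x)$ meets $B$, then $B$ is not sufficient.*

*Proof.* Let $Y$ be a point, $Z=\mathbb R$ and $C(x)=[0,\infty)$. Put $\Psi(x,y,z)=\{-1\}$ if $z\in P(x)$, and $\Psi(x,y,z)=[-1,0]$ otherwise. Openness of the lower sections gives (iii), and the other conditions are immediate. If every $P(x)$ meets $B$, this problem is coercive and has no solution. □

## 3. Existence results

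**Theorem 3.1.** *Let $I_0\subset I$ be countable. Suppose that $B_i$ is $\sigma$-compact and countably enclosed for $i\in I_0$, and enclosed for $i\notin I_0$. Then every regular (SGSEP) that is coercive with respect to $(B_i)$ has a solution.*

The proof rests on the following lemma about compact sets.

**Lemma 3.2.** *For $i\in I$, let $D_i$ be a compact convex subset of a locally convex Hausdorff space, and let $a_i\in B_i\subset D_i$. Suppose that $B_i$ is $\sigma$-compact for all $i$ in a countable set $I_0\subset I$. Put $D=\prod_iD_i$ and $\Theta=\{(i,z):i\in I,\ z\in B_i\}$. For $S\subset\Theta$, put*

$$D_i(S)=\overline{\operatorname{Co}}\,(\{a_i\}\cup S_i).$$

*For each finite $A\subset\Theta$, let $H(A)$ be a closed subset of $D$ that meets $\prod_iD_i(A)$. Suppose that $H(A)$ decreases as $A$ grows. Then there are a point $x\in\bigcap_AH(A)$ and a countable set $S\subset\Theta$ such that $x_i\in D_i(S)$ for all $i\in I_0$.*

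*Proof.* Put $H_\infty=\bigcap_AH(A)$, and write $I_0$ as the union of finite sets $J_1\subset J_2\subset\cdots$. Define

$$N_k(S)=\Big\{x\in D:\ x_i\in\big(1-\tfrac1k\big)D_i(S)+\tfrac1kD_i\ \text{ for all }i\in J_k\Big\}. \tag{3.1}$$

These sets are compact and increase with $S$. Since $D_i$ is convex and contains $D_i(S)$, the set $(1-\varepsilon)D_i(S)+\varepsilon D_i$ increases with $\varepsilon\in[0,1]$. Hence $N_k(S)$ decreases with $k$. Since $D_i$ is bounded and $D_i(S)$ is closed,

$$\bigcap_kN_k(S)=\{x\in D:x_i\in D_i(S)\text{ for all }i\in I_0\}.$$

It is enough to find, for each $k$, a countable $S$ with $H_\infty\cap N_k(S)\ne\emptyset$. Indeed, the union of these sets $S$ then works for every $k$, and compactness gives the required point.

Fix $k$, write $N=N_k$ and $J=J_k$, and suppose that

$$H_\infty\cap N(S)=\emptyset\qquad\text{for every countable }S\subset\Theta. \tag{3.2}$$

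*Step 1. Every countable $S\subset\Theta$ lies in a countable $S^+\subset\Theta$ with the following property: for every finite $R\subset\Theta$, there is a finite $A\subset S^+$ such that $H(A)\cap N(S\cup R)=\emptyset$.*

For finite $R$ we have $D_i(S\cup R)=\operatorname{Co}(D_i(S)\cup R_i)$. The union of all the sets $N(S\cup R)$ is therefore

$$L=\Big\{x\in D:\ x_i\in\big(1-\tfrac1k\big)\operatorname{Co}(D_i(S)\cup B_i)+\tfrac1kD_i\ \text{ for all }i\in J\Big\}.$$

The convex hull of a $\sigma$-compact set is $\sigma$-compact, and $J$ is finite. Hence $L$ is $\sigma$-compact. By (3.2), the open sets $D\setminus H(A)$ cover $L$, so countably many of them do. Let $S^+$ be the union of $S$ and the corresponding sets $A$. Each compact set $N(S\cup R)$ is covered by finitely many of these open sets, and the union of their index sets $A$ has the required property.

*Step 2. For every $n\ge1$ there are finite sets $A^1,\dots,A^n\subset\Theta$ such that*

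$$H(A^j)\cap N\Big(\bigcup_{l\ne j}A^l\Big)=\emptyset,\qquad j=1,\dots,n. \tag{3.3}$$

Put $S^0=\emptyset$ and $S^j=(S^{j-1})^+$ for $j=1,\dots,n$. We choose the finite sets in the reverse order $A^n,A^{n-1},\dots,A^1$. When $A^{j+1},\dots,A^n$ are known, Step 1 gives a finite $A^j\subset S^j$ with

$$H(A^j)\cap N(S^{j-1}\cup A^{j+1}\cup\dots\cup A^n)=\emptyset.$$

For $l<j$, the set $A^l$ chosen later lies in $S^l\subset S^{j-1}$. This proves (3.3).

*Step 3. The contradiction.* Take $n>k|J|$, take sets as in Step 2, and let $A=A^1\cup\dots\cup A^n$. Choose $x\in H(A)\cap\prod_iD_i(A)$. For $i\in J$, write

$$x_i=\sum_{j=1}^n\lambda_{ij}u_{ij},\qquad u_{ij}\in D_i(A^j),\quad\lambda_{ij}\ge0,\quad\sum_{j=1}^n\lambda_{ij}=1.$$

The sum of all the $\lambda_{ij}$ is $|J|$. So there is one $j$ with $\lambda_{ij}\le|J|/n<1/k$ for every $i\in J$. For this $j$ and all $i\in J$,

$$x_i\in(1-\lambda_{ij})D_i\Big(\bigcup_{l\ne j}A^l\Big)+\lambda_{ij}D_i .$$

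Thus $x\in N(\bigcup_{l\ne j}A^l)$. But also $x\in H(A)\subset H(A^j)$, which contradicts (3.3). □

*Proof of Theorem 3.1.* Suppose that there is no solution. By Lemma 2.4(a) and the compactness of $K$, there is a finite set $A^0$ of tests with $G(A^0)\cap K=\emptyset$. Fix $a\in X$ and replace each $B_i$ by $B_i\cup\{a_i\}\cup A_i^0$. The hypotheses on $B_i$ remain true. With $\Theta=\{(i,z):z\in B_i\}$, condition (2.1) and the choice of $A^0$ give

$$\bigcap\{G(A):A\subset\Theta\text{ finite}\}=\emptyset. \tag{3.4}$$

Every sequence in $\operatorname{Co}B_i$ lies in the convex hull of a countable subset of $B_i$, and so has a cluster point. Hence $\operatorname{Co}B_i$ is precompact, and its closure $D_i$ in the completion of $E_i$ is compact and convex.

Let $H(A)$ be the closure of $G(A)\cap D$ in $D=\prod_iD_i$. By Lemma 2.4(b), Lemma 3.2 applies. It gives $x\in\bigcap_AH(A)$ and a countable $S$ with $x_i\in D_i(S)$ for $i\in I_0$.

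Compact subsets of $X_i$ are closed in the completion of $E_i$. Therefore $D_i(S)\subset X_i$ for $i\in I_0$, and $D_i\subset X_i$ for $i\notin I_0$. So $x\in X$. Since $G(A)$ is closed in $X$, we have $H(A)\cap X\subset G(A)$. Thus $x$ belongs to the intersection in (3.4), a contradiction. □

We next give two special cases. The first is Fan's theorem [5] when $B$ is enclosed.

**Corollary 3.3.** *Let $X$ be a nonempty convex subset of a locally convex Hausdorff space, and let $B\subset W\subset X$. For $z\in W$, let $\Phi(z)$ be closed in $X$, and suppose that $\operatorname{Co}A\subset\bigcup_{z\in A}\Phi(z)$ for every finite $A\subset W$. If $B$ is nonempty, $\sigma$-compact and countably enclosed, and $\bigcap_{z\in B}\Phi(z)$ is compact, then $\bigcap_{z\in W}\Phi(z)\ne\emptyset$.*

*Proof.* Apply Lemma 2.5 and Theorem 3.1 to $P(x)=\{z\in W:x\notin\Phi(z)\}$, with $K=\bigcap_{z\in B}\Phi(z)$. □

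The second gives additional information on compact feasible sets.

**Corollary 3.4.** *Let $I$ be countable and $X_i=\operatorname{Prob}(\Omega_i)$, where $\Omega_i$ is compact Hausdorff. Consider a regular (SGSEP) in which every nonempty set $P_i(x,y_i)$ contains a Dirac measure. Then there is a solution in which each $x_i$ is carried by a closed separable subset of $\Omega_i$.*

*Proof.* Apply Lemma 3.2 with $I_0=I$, $D_i=X_i$, $H=G$, and $B_i$ the set of Dirac measures. By Lemma 2.4(a), there is $y\in\prod_iT_i(x)$ such that no $P_i(x,y_i)$ contains a Dirac measure. So $(x,y)$ is a solution. The measure $x_i\in D_i(S)$ is carried by the closure of a countable set. □

*Remark 3.5.* With $I_0=\emptyset$, Theorem 3.1 is the known type of result; compare [2, 10, 12]. The new case is $I_0\ne\emptyset$. The device in Step 2, choosing large sets in one order and small subsets in the opposite order, is familiar from partition calculus.

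## 4. Sharpness results

**Theorem 4.1.** *Suppose that, for some $i$, there is $S\subset B_i$ such that the closure of $\operatorname{Co}S$ in $X_i$ is Lindelöf and not compact. Then the family $(B_j)_{j\in I}$ is not sufficient.*

*Proof.* By taking $\Psi_j\equiv\{0\}$ for $j\ne i$, we may assume that $I$ has one element. Let $X_0$ be the closure of $\operatorname{Co}S$ in $X$. We first find a continuous linear map $L$ from $E$ to a metrizable locally convex space $V$ such that $W=L(X_0)$ is not compact.

*Case 1. $X_0$ is not precompact.* Then it is not totally bounded for some continuous seminorm $q$. Let $L$ be the quotient map onto the normed space $E/q^{-1}(0)$.

*Case 2. $X_0$ is precompact.* Its closure in the completion of $E$ is compact, and so contains a point $p\notin X_0$. The sets $\{x:\ell(x)\ne\ell(p)\}$, with $\ell$ a continuous linear functional, form an open cover of $X_0$. Countably many functionals $\ell_n$ suffice. For $L=(\ell_n)$ and $V=\mathbb R^{\mathbb N}$, the point $(\ell_n(p))$ belongs to $\overline W\setminus W$.

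By Klee's theorem there is a continuous $f:W\to W$ without fixed points. For $w\in W$, choose $h_w\in V'$ such that $h_w(f(v)-v)<0$ for all $v$ in a neighborhood of $w$. Combine these functionals by a locally finite partition of unity on $W$. This gives $h:W\to V'$ such that $\langle h(v),f(v)-v\rangle<0$ for all $v$, and $v\mapsto\langle h(v),u-v\rangle$ is continuous for each $u$. Define

$$P(x)=\begin{cases}\{z\in X_0:\langle h(Lx),Lz-Lx\rangle<0\}&\text{if }x\in X_0,\\ X_0&\text{if }x\in X\setminus X_0.\end{cases} \tag{4.1}$$

Each $P(x)$ is convex and omits $x$. The lower sections are open because $X_0$ is closed in $X$. For $x\in X_0$, the continuous affine function of $z$ in (4.1) is negative where $Lz=f(Lx)$. It is therefore negative somewhere on $S$. So every $P(x)$ meets $S$, and Lemma 2.5 applies. □

Since the values in (4.1) are convex, this problem also satisfies the stronger conditions (ii(a)) and (ii(b)) of [12, Theorem 3.2].

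**Corollary 4.2.** (a) *Let $I$ be countable, let each $B_i$ be $\sigma$-compact, and suppose that the closed separable subsets of each $X_i$ are Lindelöf. Then $(B_i)$ is sufficient if and only if every $B_i$ is countably enclosed.*

(b) *Let each $X_i$ be metrizable, and let $I$ and the sets $B_i$ be arbitrary. Then $(B_i)$ is sufficient if and only if every $B_i$ is enclosed.*

*Proof.* The "if" parts follow from Theorem 3.1. In (a), apply Theorem 4.1 to a countable set that is not enclosed. In (b), if $B_i$ is not enclosed, then its closed convex hull in $X_i$ contains a sequence without cluster points. By metrizability, this sequence lies in the closed convex hull of a countable set $S\subset B_i$. That hull is separable and metrizable, so Theorem 4.1 applies. □

The next result needs no Lindelöf assumption. Let $\mathbb T$ be the circle group, $\kappa\ge1$ a cardinal, and $\mu$ the Haar probability measure on $\mathbb T^\kappa$.

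**Theorem 4.3.** *Let $I$ have one element, let $X=\{\nu\in\operatorname{Prob}(\mathbb T^\kappa):\nu\perp\mu\}$, and let $B$ be the set of Dirac measures. Then $B$ is compact and not enclosed. It is sufficient if and only if $\kappa>\mathfrak c$.*

*Proof.* A compact convex set containing $B$ contains $\mu$, so $B$ is not enclosed.

*Case 1. $\kappa>\mathfrak c$.* Let $S\subset\mathbb T^\kappa$ be countable. There are at most $\mathfrak c$ functions $S\to\mathbb T$, so two distinct coordinates agree on $S$, and hence on $\overline S$. Therefore

$$\mu(\overline S)=0. \tag{4.2}$$

Thus $\operatorname{Prob}(\overline S)\subset X$. So $B$ is countably enclosed, and Theorem 3.1 applies.

*Case 2. $\kappa\le\mathfrak c$.* Choose real numbers $\theta_\alpha$, $\alpha<\kappa$, which together with $1$ are linearly independent over $\mathbb Q$. The points $t_n=(e^{2\pi\mathrm i n\theta_\alpha})_\alpha$, $n\ge1$, are distinct. Every nontrivial character $\chi$ satisfies $\chi(t_1)\ne1$. As in Weyl's theorem [13], summing the geometric series shows that

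$$u_k=\frac1k\sum_{n=1}^k\delta_{t_n}\longrightarrow\mu .$$

Let $\Sigma=\{x\in[0,1]^{\mathbb N}:\sum_nx_n\le1\}$, with the product topology, and put

$$r_n(x)=\sum_{j=1}^{n-1}j\,(x_{j+1}-x_j)^+,$$

$$Q=\{x\in\Sigma:r_n(x)\le1\text{ for all }n\},\qquad\Delta_n=\{x\in\Sigma:x_1+\dots+x_n=1\}.$$

The sets $Q$ and $\Delta_n$ are compact. Since $\mu$ has no atoms, the map

$$\rho(x)=\sum_nx_n\delta_{t_n}+\Big(1-\sum_nx_n\Big)\mu$$

is injective on $\Sigma$. It is clearly continuous on each $\Delta_n$.

We claim that $\rho$ is continuous on $Q$. For $x\in Q$ and $m\ge1$,

$$\sum_{k=1}^mk\,|x_k-x_{k+1}|+m\,x_{m+1}=\sum_{k=1}^mx_k+2r_{m+1}(x)\le3. \tag{4.3}$$

Let $g$ be a continuous function on $\mathbb T^\kappa$, and put $c_k=\int g\,d(u_k-\mu)$, so that $c_k\to0$. Summation by parts and (4.3) give

$$\int g\,d(\rho(x)-\mu)=\sum_{k=1}^\infty k\,(x_k-x_{k+1})\,c_k ,$$

with uniform convergence on $Q$. This proves the claim.

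We now use a variant of Kakutani's shift [8]. For $x\in\Sigma$, put

$$f_n(x)=(x_{n-1}-r_n(x))^+\quad(n\ge2),\qquad f_1(x)=\sum_{n\ge2}\big(x_{n-1}-f_n(x)\big).$$

These functions are nonnegative and lower semicontinuous, and

$$\sum_{n\ge1}f_n(x)=\sum_{n\ge1}x_n. \tag{4.4}$$

Consequently the sets

$$\Phi_n=\rho\big(\{x\in Q\cup\Delta_n:x_n\ge f_n(x)\}\big)$$

are compact. They have two further properties.

First, if $x\in\Delta_m$ and $x_m>0$, then $\rho(x)\in\Phi_n$ for some $n$ with $x_n>0$. For $x\in Q$ this follows from (4.4). For $x\notin Q$ we have $r_m(x)>1$, so $m\ge2$ and $f_m(x)=0$, and we can take $n=m$.

Second, $\bigcap_n\Phi_n=\{\mu\}$. Clearly $\mu=\rho(0)$ lies in every $\Phi_n$. Conversely, since $\rho$ is injective, any common point is $\rho(x)$ for a single $x$ with $x_n\ge f_n(x)$ for all $n$. By (4.4), all these inequalities are equalities, so $x_n\le x_{n-1}$ for $n\ge2$. Then every $r_n(x)$ vanishes, which gives $x_n=x_{n-1}$. As $x$ is summable, $x=0$.

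For $\nu\in X$, put $P(\nu)=\{\delta_{t_n}:\nu\notin\Phi_n\}$. This mapping has open lower sections. The first property gives $\nu\notin\operatorname{Co}P(\nu)$, and the second gives $P(\nu)\ne\emptyset$. By Lemma 2.5, $B$ is not sufficient. □

*Remark 4.4.* On all of $\operatorname{Prob}(\mathbb T^{\mathfrak c})$, the last construction has $\mu$ as its only solution. Hence "separable" cannot be replaced by "metrizable" in Corollary 3.4.

**Example 4.5.** *There is a problem covered by Theorem 3.1 that is not coercive with respect to any compact convex set.*

Let $\kappa=\mathfrak c^+$, and let $\kappa^*$ be the one-point compactification of the discrete set $\kappa$. Put $\Omega=\mathbb T^\kappa\times\kappa^*$. Let $X\subset\operatorname{Prob}(\Omega)$ consist of the measures carried by closed separable sets. Then $X$ is convex, and all its subsets are countably enclosed.

There are $\kappa$ points of $\mathbb T^\kappa$ with only finitely many coordinates different from $1$. List them as $v_\alpha$, $\alpha<\kappa$, so that each occurs $\kappa$ times and $v_\alpha(\beta)=1$ for $\beta\ge\alpha$. Put

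$$t_\alpha=(v_\alpha,\alpha),\qquad\Omega_\alpha=\{(v,\xi)\in\Omega:v(\alpha)=1\},\qquad P(\nu)=\{\delta_{t_\alpha}:\nu(\Omega_\alpha)<1\}.$$

The lower sections of $P$ are open. Since $t_\beta\in\Omega_\alpha$ for $\beta\le\alpha$, the largest index in a convex combination shows that $\nu\notin\operatorname{Co}P(\nu)$. The problem is coercive with respect to the Dirac measures, with $K=\operatorname{Prob}(\{\mathbf 1\}\times\kappa^*)\subset X$.

Now let $B'\subset X$ be compact and convex, and put $J=\{\alpha:\delta_{t_\alpha}\in B'\}$. If $|\kappa\setminus J|<\kappa$, the points $v_\alpha$, $\alpha\in J$, are dense in $\mathbb T^\kappa$. Some member of $B'$ then has first marginal $\mu$, contrary to (4.2). So $|\kappa\setminus J|=\kappa$.

Every finitely supported $\nu$ on $\bigcap_{\alpha\in J}\Omega_\alpha$ satisfies $P(\nu)\cap B'=\emptyset$. These measures accumulate at a measure whose marginal on $\mathbb T^{\kappa\setminus J}$ is Haar measure. By (4.2) that measure is not in $X$, so no compact subset of $X$ contains them all. Thus the problem is not coercive with respect to $B'$. As Dirac measures are extreme points, the condition of [3] fails as well.

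**Example 4.6.** *In Theorem 3.1, $\sigma$-compactness cannot be omitted or replaced by countable compactness.*

Let $X$ consist of the countably supported points of $[0,1]^{\omega_1}$. Let $b_\alpha$ be the indicator function of $[0,\alpha)$. The set $B=\{b_\alpha:\alpha<\omega_1\}$ is countably compact and countably enclosed. Put

$$P(x)=\{b_\alpha:x_\beta<1\text{ for some }\beta<\alpha\}.$$

The values are nonempty and the lower sections are open. The smallest index in a convex combination shows that $x\notin\operatorname{Co}P(x)$. By Lemma 2.5, $B$ is not sufficient.

**Example 4.7.** *The Lindelöf assumption in Corollary 4.2(a) cannot be omitted.*

Let $u\in\beta\mathbb N\setminus\mathbb N$, $X=\operatorname{Prob}(\beta\mathbb N)\setminus\{\delta_u\}$, and $B=\{\delta_n:n\in\mathbb N\}$. The set $X$ is convex, and the countable set $B$ is not enclosed.

Suppose that a regular problem, coercive with respect to $B$, has no solution. By the argument for (3.4), there is a nonempty finite $R\subset X$ such that the decreasing closed sets $G(R\cup\{\delta_1,\dots,\delta_m\})$ have empty intersection. By Lemma 2.4(b), they contain points

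$$x_m=(1-s_m)\nu_m+s_m\eta_m,\qquad\nu_m\in\operatorname{Co}B,\quad\eta_m\in\operatorname{Co}R,\quad s_m\in[0,1].$$

This sequence has no cluster point in $X$, so it converges to $\delta_u$. Since $\delta_u$ is an extreme point outside the compact set $\operatorname{Co}R$, we get $s_m\to0$ and $\nu_m\to\delta_u$. The measures $\nu_m$ on $\mathbb N$ then converge setwise to a set function that is not countably additive. This contradicts Nikodým's convergence theorem [11]. Hence $B$ is sufficient.

*Remark 4.8.* Two questions remain open. We do not know whether $I_0$ may be uncountable in Theorem 3.1. We also have no characterization of the sufficient compact sets in an arbitrary convex set, without the Lindelöf assumption of Corollary 4.2(a).

## References

[1] Q. H. Ansari, S. Schaible, and J.-C. Yao, *The system of generalized vector equilibrium problems with applications*, Journal of Global Optimization **22** (2002), 3–16.

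[2] P. Deguire, K. K. Tan, and G. X.-Z. Yuan, *The study of maximal elements, fixed points for $L_S$-majorized mappings and their applications to minimax and variational inequalities in product topological spaces*, Nonlinear Analysis **37** (1999), 933–951.

[3] X. P. Ding and K. K. Tan, *A minimax inequality with applications to existence of equilibrium point and fixed point theorems*, Colloquium Mathematicum **63** (1992), 233–247.

[4] K. Fan, *Fixed-point and minimax theorems in locally convex topological linear spaces*, Proceedings of the National Academy of Sciences of the United States of America **38** (1952), 121–126.

[5] K. Fan, *Some properties of convex sets related to fixed point theorems*, Mathematische Annalen **266** (1984), 519–537.

[6] J.-Y. Fu and A.-H. Wan, *Generalized vector equilibrium problems with set-valued mappings*, Mathematical Methods of Operations Research **56** (2002), 259–268.

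[7] I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proceedings of the American Mathematical Society **3** (1952), 170–174.

[8] S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proceedings of the Imperial Academy, Tokyo **19** (1943), 269–271.

[9] V. L. Klee, *Some topological properties of convex sets*, Transactions of the American Mathematical Society **78** (1955), 30–45.

[10] L.-J. Lin, Z.-T. Yu, Q. H. Ansari, and L.-P. Lai, *Fixed point and maximal element theorems with applications to abstract economies and minimax inequalities*, Journal of Mathematical Analysis and Applications **284** (2003), 656–671.

[11] O. Nikodým, *Sur les suites convergentes de fonctions parfaitement additives d'ensemble abstrait*, Monatshefte für Mathematik und Physik **40** (1933), 427–432.

[12] J.-W. Peng, *The system of generalized set-valued equilibrium problems*, Journal of Inequalities and Applications **2006** (2006), Article ID 16764, 1–9.

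[13] H. Weyl, *Über die Gleichverteilung von Zahlen mod. Eins*, Mathematische Annalen **77** (1916), 313–352.
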